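\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,booktabs}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\re}{Re}
\newcommand\real{\mathbb R}
\newcommand\A{\mathcal A}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\noindent{\em #1.}}{\hfill$\square$\par\medskip}

\begin{document}
\title{Linear control without hunting for a point mass\\ with unknown static friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When static friction exceeds Coulomb friction, a PID-controlled mass can oscillate forever around its setpoint. We prove that linear feedback can remove this hunting. For the classical Coulomb plus static friction model, with mass and viscous coefficient known up to a small tolerance, there exists a PID controller with a stable derivative filter that drives every solution to the setpoint, for all friction levels and all constant loads. The proof gives no bound on the order of the filter. We also give an explicit nonlinear design, a PID controller whose proportional gain depends on the direction of motion. It needs only bounds on the mass and on the velocity-dependent friction, and every solution converges after at most six slip phases. Both results establish global attractivity. Lyapunov stability fails whenever static friction exceeds Coulomb friction.
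\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{unting} is one of the oldest known defects of servomechanisms. A mass sticks near its setpoint, and the integrator builds up force until the mass breaks away. Friction then drops from its static to its kinetic level, and the surplus force throws the mass past the setpoint, where it sticks again \cite{survey}.

The phenomenon has been analyzed in \cite{radcliffe,armstrong,olsson,hensen}. In particular, Armstrong and Amin \cite{armstrong} found that under Coulomb plus static friction it cannot be removed by tuning the three PID gains. When the two friction levels coincide, Bisoffi, Da Lio, Teel and Zaccarian \cite{bisoffi} proved that the equilibrium set is globally asymptotically stable under the Routh condition (see also \cite{ruderman}). They left larger static friction, and its compensation, to future work. The available remedies are mainly of two kinds. A deadband \cite{survey} or a leakage \cite{rantzer} in the integrator suppresses the oscillation but leaves a steady-state error. Exact regulation has been obtained with discontinuous control actions, such as sliding modes \cite{bartolini}, impulses \cite{wouw} and integrator resets \cite{reset,stickslip,stribeck}. The closest result is \cite{stribeck}, where a reset PID controller gives global asymptotic stability for unknown static friction with a continuous Stribeck curve.

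In this work we ask whether hunting is an inherent limitation of linear control, and we show that it is not. Given the mass and the viscous coefficient, a single linear time-invariant controller makes every solution converge to the setpoint, whatever the static friction, the Coulomb friction and the constant load. It is a PID controller whose derivative term passes through a stable filter. The filter makes the distance traveled after a breakaway a discontinuous function of the position error, so that the oscillation drifts to one side until it ends. The same drift can be produced by using one proportional gain for each direction of motion. This leads to a second design, which is explicit and globally Lipschitz, and which tolerates an unknown mass and a Stribeck effect within known bounds.

We know of no earlier linear controller that regulates globally and exactly for all static friction levels. The linear design is an existence result: its order is not estimated, its tolerances may be very small, and it relies on static friction being restored as soon as the velocity vanishes. Unlike \cite{bisoffi,stribeck}, we prove attractivity without Lyapunov stability (see Remark~\ref{rem:stab}).

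Section~\ref{sec:main} gives the model and the two theorems, and Section~\ref{sec:ill} illustrates their common mechanism. The proof of the first theorem is divided into the design of the filter (Section~\ref{sec:filter}) and global attractivity (Section~\ref{sec:attr}). The second theorem is proved in Section~\ref{sec:two}.

\textit{Notation.} For $b>0$, $\dz_b(x):=\sign(x)\max\{|x|-b,0\}$. The Laplace variable is $\lambda$. For a function $\psi$ of bounded variation that vanishes at negative times, $(a*d\psi)(t):=\int_{[0,t]}a(t-\tau)\,d\psi(\tau)$. The letter $C$ denotes positive constants that may change from line to line.

\section{Model and main results}
\label{sec:main}

\subsection{Derivation of the model}

A mass $m>0$ with position error $s$ and velocity $v$, both measured, is driven by a control $u$ and a constant load $d$:
\begin{equation}
\label{eq:plant}
\dot s=v,\qquad m\dot v=w-\vartheta(v)-f,\qquad w:=u+d.
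\end{equation}
The globally Lipschitz function $\vartheta$, with $\vartheta(0)=0$, collects the viscous and Stribeck effects. The dry friction $f$ has static and Coulomb levels $f_s\ge f_c>0$, and we write $\Delta:=f_s-f_c$. For $\Delta>0$ it follows the classical rules (cf.\ \cite{armstrong,bossolini}).
\begin{itemize}
\item In a \emph{slip phase}, $v\ne0$ and $f=f_c\sign(v)$. The phase ends when $v$ vanishes.
\item If $v=0$ and $|w|\le f_s$, a \emph{stick phase} begins, with $v\equiv0$ and $f=w$. It occupies the maximal interval, possibly a single instant, on which $|w|\le f_s$ continues to hold. Its end is called a \emph{breakaway}.
\item At a breakaway, or if $v=0$ and $|w|>f_s$, a slip phase begins in the direction of $w$.
\end{itemize}
For $\Delta=0$ we use the differential inclusion of \cite{bisoffi}, in which $f\in[-f_c,f_c]$ when $v=0$. In both cases,
\begin{equation}
\label{eq:fric}
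|f|\le f_s,\qquad fv=f_c|v|.
\end{equation}

\begin{lemma}
\label{lem:exist}
Consider a controller with globally Lipschitz dynamics and output map. From each initial condition, the closed loop has a unique solution, defined for all $t\ge0$.
\end{lemma}
\begin{pf}
For $\Delta=0$ the loop is a Lipschitz perturbation of a maximal monotone inclusion, and the argument of \cite[Lemma~1]{bisoffi} applies. For $\Delta>0$ each phase is governed by a Lipschitz differential equation, and \eqref{eq:fric} excludes finite escape. A slip phase starting from rest has $m|\dot v|\ge\Delta$ initially. Its duration is therefore bounded below on bounded sets, and phases cannot accumulate.
\end{pf}

\subsection{Main results}

The first controller is a PID with a filtered derivative term:
\begin{equation}
\label{eq:lin}
\begin{gathered}
u=-k_ps-k_ie_i-C_d\chi-D_dv,\\
\dot e_i=s,\qquad \dot\chi=A_d\chi+B_dv.
\end{gathered}
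\end{equation}
For $k_i>0$ and $A_d$ Hurwitz, the set of all equilibria is
\begin{equation}
\label{eq:A}
\A:=\{s=0,\ v=0,\ \chi=0,\ |w|\le f_s\}.
\end{equation}

\begin{theorem}
\label{thm:lin}
Let $m>0$ and $\vartheta(v)=\alpha_vv$, $\alpha_v\ge0$, be given. There exists a controller \eqref{eq:lin}, with $k_p,k_i>0$ and $A_d$ Hurwitz, such that for all $f_s\ge f_c>0$ and all $d\in\real$:
\begin{enumerate}
\item every solution to \eqref{eq:plant}, \eqref{eq:lin} converges to $\A$;
\item if $f_s>f_c$, every solution has finitely many slip phases and, in its last phase, converges exponentially to a point of $\A$.
\end{enumerate}
Both properties persist under all sufficiently small changes of $m$, $\alpha_v$ and the controller coefficients, with a tolerance independent of $f_s$, $f_c$ and $d$.
\end{theorem}

The second controller has a single state:
\begin{equation}
\label{eq:two}
\begin{aligned}
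u&=z-k_dv,\\
\dot z&=-k_is-k_p^+\max\{v,0\}-k_p^-\min\{v,0\}.
\end{aligned}
\end{equation}
For $k_p^+=k_p^-$ this is the ordinary PID controller. Its equilibria are given by \eqref{eq:A} with $\chi$ omitted.

\begin{assumption}
\label{ass:two}
There are constants $\bar m$ and $L$ such that $m\le\bar m$, $|\vartheta(v)|\le L|v|$ for all $v$, and
\begin{gather*}
k_p^-\ge11k_p^+>0,\qquad k_d\ge L+2\sqrt{\bar mk_p^-},\\
0<k_i\le\frac{(k_p^+)^2}{4(k_d+L)}.
\end{gather*}
\end{assumption}

Such gains exist for all $\bar m$ and $L$. For $\bar m=L=1$ one may take $(k_p^+,k_p^-,k_d,k_i)=(9,100,21,0.9)$.

\begin{theorem}
\label{thm:two}
Under Assumption~\ref{ass:two}, for all $f_s\ge f_c>0$ and all $d\in\real$, every solution to \eqref{eq:plant}, \eqref{eq:two} has at most six slip phases and, in its last phase, converges exponentially to a point of $\A$.
\end{theorem}

\begin{remark}
\label{rem:stab}
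If $\Delta>0$, the set $\A$ is not Lyapunov stable for either controller. An arbitrarily small error at rest eventually causes a breakaway with acceleration $\Delta/m$, hence an excursion whose size does not vanish with the error. The wait for this breakaway grows as the error shrinks, so convergence is not uniform. We make no claim of exact convergence under persistent noise.
\end{remark}

\section{Illustration of the mechanism}
\label{sec:ill}

The following picture is informal, and the proofs do not use it. Take an overdamped PID loop with a slow integrator, and let the mass break away at distance $\sigma$ from the setpoint. The drop in friction moves it quickly by $j=\Delta/k_p$. If $\sigma>j$, the integrator keeps it sliding, and it reaches the setpoint asymptotically without stopping. If $\sigma<j$, it sticks on the other side at distance $j-\sigma$. The interval $(0,j)$ is invariant under this reflection, and the loop hunts.

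Suppose now that a long jump $J$ and a short jump $c$ alternate. Two reflections compose to a translation,
\[
\sigma\ \mapsto\ J-\sigma\ \mapsto\ \sigma-(J-c).
\]
After finitely many steps $J-\sigma>c$, and the next slip phase never ends. Controller \eqref{eq:two} selects the jump by the direction of motion. A linear controller treats both directions alike, so it must select the jump by the size of $\sigma$.

To achieve this, we design the filter so that the velocity after a breakaway just touches zero at some instant. The integrator adds a small force ramp proportional to $\sigma$. For large $\sigma$ the ramp lifts the velocity clear of zero, and the mass travels $c$. For small $\sigma$ the mass halts and breaks away once more. The extra breakaway excites a mode that is otherwise canceled, and the mass travels $J>c$.

\section{Proof of Theorem~\ref{thm:lin}: design of the filter}
\label{sec:filter}

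\subsection{Kernels and grazing motions}

In this section $k_i=0$ and $\Delta=1$. Set $Z(\lambda):=C_d(\lambda I-A_d)^{-1}B_d+D_d+\alpha_v$. The transfer function from an external force to the position is
\begin{equation}
\label{eq:F}
F(\lambda)=\frac1{m\lambda^2+\lambda Z(\lambda)+k_p}.
\end{equation}
We design its impulse response $a$, called the \emph{kernel}, and recover the controller afterwards.

Let the mass break away forward at $t=0$ with $\chi=0$. Put $\psi:=f_s-f$ for $t\ge0$ and $\psi:=0$ for $t<0$. Then $v=a*d\psi$. In a forward slip phase $\psi=1$. In a stick phase $\psi$ is the \emph{holding force}, which solves the Volterra equation
\begin{equation}
\label{eq:hold}
\dot a(0)\psi(t)+\int_0^t\ddot a(t-\tau)\psi(\tau)\,d\tau=0.
\end{equation}
Since $f_s>1$, the mass remains stuck while $0<\psi<2$. It breaks away forward when $\psi$ crosses $0$. If a force ramp $rt$ is also applied and is included in $\psi$, the slip value becomes $1+rt$ and the breakaway level becomes $rt$.

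These rules do not involve $f_c$, and they make sense for any smooth kernel with $a(0)=0<\dot a(0)$. Multiplying $a$ by a positive constant leaves $\psi$ unchanged.

\begin{definition}
\label{def:graze}
A \emph{family} is a kernel $a_\mu(t)$ that is affine in a real parameter $\mu$, entire in $t$, and zero at $t=0$. It \emph{grazes at $\bar\mu$ on $[0,T]$} if $a=a_{\bar\mu}$ has $\dot a(0)>0$ and there are times $0<t_1<t_2<t_3<t_4<T$ with the following properties.
\begin{enumerate}
\item[(a)] The first positive zero of $a$ is $t_1$, and it is simple. On $[t_1,t_2]$ the holding force has negative derivative and goes from a value in $(1,2)$ to $0$, and $\int_{t_1}^{t_2}(1-\psi)>0$.
\item[(b)] Let $\psi_P$ (``pass'') be this force, continued by $1$ after $t_2$. Then $v_P:=a*d\psi_P$ is positive on $(t_2,T]\setminus\{t_3\}$. At $t_3$ it has a nondegenerate minimum, whose value $g$, called the \emph{clearance}, is zero.
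\item[(c)] The holding force started at $t_3$ has negative derivative on $[t_3,t_4]$ and goes from $1$ to $0$. Let $\psi_H$ (``halt'') be the resulting force, continued by $1$ after $t_4$. Then $v_H:=a*d\psi_H$ is positive on $(t_4,T]$.
\item[(d)] As a function of the ramp, the clearance has $\partial_rg>0$ at $r=0$. As a function of $\mu$, it has an isolated zero at $\bar\mu$, where it changes sign.
\end{enumerate}
\end{definition}

Our starting point is the kernel of two masses joined by a spring. The next claim is proved by direct computation in the Appendix.

\begin{claim}
\label{cl:base}
There is $\mu_0>1$ such that the family $t+\mu\sin t$ grazes at $\mu_0$ on $[0,T]$ for all large $T$.
\end{claim}

\begin{lemma}
\label{lem:persist}
Let a family graze at $\bar\mu$ on $[0,T]$, and let a sequence of families converge to it in $C^3[0,T]$, locally uniformly in $\mu$. Then, for large $n$, the $n$-th family grazes on $[0,T]$ at some $\mu_n$, with $\mu_n\to\bar\mu$. The four times converge, and so do the forces, in $C^1$ on each phase.
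\end{lemma}
\begin{pf}
The solution of \eqref{eq:hold} and its derivative depend continuously on $a\in C^3$ and on the earlier switching times. The zeros defining $t_1$ and $t_2$ are simple, and the minimum at $t_3$ is nondegenerate. Hence $g$ and $\partial_rg$ are defined near $\bar\mu$ and converge uniformly, and $g$ is analytic in $\mu$. The sign change in (d) then gives isolated sign-changing zeros $\mu_n\to\bar\mu$. At $\mu_n$ the holding force starts from $1$ at $t_3$, because $\dot v_P(t_3)=0$. The remaining conditions are open, since $\dot v_P(t_2^+)=\dot v_H(t_4^+)=\dot a(0)>0$.
\end{pf}

\subsection{A mode excited by only one of the two forces}

For $\bullet\in\{P,H\}$ define the entire function $\Psi_\bullet(\lambda):=\int e^{-\lambda\tau}d\psi_\bullet(\tau)$. After the last breakaway, a term $e^{\lambda t}$ in the kernel contributes $\Psi_\bullet(\lambda)e^{\lambda t}$ to $v_\bullet$. We place a mode at a zero of $\Psi_P$. This is the idea of input shaping \cite{singer}, except that friction shapes the input and we choose the mode.

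We need the following consequence of the inner--outer factorization. Its hypotheses make $Q$ an outer function.

\begin{fact}[{\cite[Ch.~II]{garnett}}]
\label{fact:outer}
Let $\Psi$ and $Q$ be entire and bounded on $\re\lambda\ge0$, with $|\Psi|=|Q|$ on the imaginary axis. If $Q$ has no zeros in $\re\lambda>0$ and $Q(x)\to1$ as $x\to+\infty$, then $|\Psi|\le|Q|$ on $\re\lambda>0$.
\end{fact}

\begin{lemma}
\label{lem:zero}
For forces as in Definition~\ref{def:graze}:
\begin{enumerate}
\item $\Psi_P(-\nu)\ge1$ and $\Psi_H(-\nu)\ge1$ for all $\nu\ge0$;
\item there is $\lambda_0=-p+i\omega_0$, with $p,\omega_0>0$, such that $\Psi_P(\lambda_0)=0\ne\Psi_H(\lambda_0)$.
\end{enumerate}
\end{lemma}
\begin{pf}
Integration by parts gives
\[
\Psi_\bullet(-\nu)=1+\nu\int_0^\infty e^{\nu\tau}(1-\psi_\bullet(\tau))\,d\tau.
\]
The function $1-\psi_P$ is supported on $[t_1,t_2]$, changes sign once, from negative to positive, and has positive integral. Its integral against the nondecreasing weight $e^{\nu\tau}$ is therefore positive. Since $\psi_H\le\psi_P$, item 1) follows.

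Suppose that $\Psi_P$ has no zero in $\re\lambda<0$. The measure $d\psi_P$ is supported on $[0,t_2]$ and has unit atoms at both ends. Thus Fact~\ref{fact:outer} applies to $\Psi_P$ and $Q(\lambda):=e^{-\lambda t_2}\Psi_P(-\lambda)$. However, as $x\to+\infty$,
\[
\Psi_P(x)=1+O(e^{-xt_1}),\quad Q(x)=1+\frac{\dot\psi_P(t_2^-)+o(1)}{x},
\]
so $\Psi_P(x)>Q(x)>0$, a contradiction. Hence a zero $\lambda_0$ with $\re\lambda_0<0$ exists. By item 1) it is not real, and we may take $\omega_0>0$. Finally,
\[
\Psi_H(\lambda_0)=e^{-\lambda_0t_4}\Big(1-\int_{t_3}^{t_4}e^{\lambda_0(t_4-\tau)}|\dot\psi_H(\tau)|\,d\tau\Big).
\]
The integral has modulus less than $\int_{t_3}^{t_4}|\dot\psi_H|=1$.
\end{pf}

\subsection{Construction of the kernel}

\begin{proposition}
\label{prop:kernel}
There is a family $a_\mu$ whose Laplace transforms $F_\mu$ are rational with a common Hurwitz denominator $\Pi$, and which grazes at some $\mu_*$ on some $[0,T_0]$. At $\mu_*$, with $c:=\int_0^\infty a>0$, the following hold.
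\begin{enumerate}
\item $\Pi$ has a simple real root $-p_*$ strictly to the right of all its other roots. Moreover, $v_P>0$ on $(t_3,\infty)$, and $e^{p_*t}v_P(t)$ has a positive limit.
\item There is a proper stable rational $Z$ with $\inf_\omega\re Z(i\omega)>0$ such that
\begin{equation}
\label{eq:split}
\frac1{\lambda F(\lambda)}=\frac{\lambda}{\dot a(0)}+\frac1{c\lambda}+Z(\lambda).
\end{equation}
\item $v_H$ has a first zero $t_5>t_4$, which is simple, and $J:=\int_0^{t_5}v_H$ satisfies $c<J<2c$.
\item The holding force started at $t_5$ stays in $[3/4,5/4]$ for all $t\ge t_5$.
\end{enumerate}
\end{proposition}

\begin{pf}
\emph{Step 1: a Gaussian envelope.} Let
\[
G_\mu(t):=(t+\mu\sin t)e^{-\eta t^2},
\]
and write $t_P:=t_2$, $t_H:=t_4$. Consider all kernels with zero clearance in a small fixed $C^3[0,t_4+1]$ neighborhood of $t+\mu_0\sin t$. Their measures $d\psi_\bullet$ have uniformly bounded variation and density, and their atoms are uniformly separated, the last one being a unit atom at $t_\bullet$. Hence $e^{-\nu t_\bullet}\Psi_\bullet(-\nu)\to1$ uniformly as $\nu\to\infty$. With Lemma~\ref{lem:zero}, this gives $\Psi_\bullet(-\nu)\ge e^{\nu t_\bullet}/C$ for all $\nu\ge0$.

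For these measures, for $|\mu-\mu_0|\le1$ and for $t>t_\bullet$, expanding $G_\mu(t-\tau)$ gives
\begin{multline*}
(G_\mu*d\psi_\bullet)(t)=te^{-\eta t^2}\big[\Psi_\bullet(-2\eta t)\\
+O\big((t^{-1}+\eta)e^{2\eta tt_\bullet}\big)\big].
\end{multline*}
Fix $T_0>2t_4+1$ large, and then $\eta>0$ small. For $t\ge T_0$ we obtain
\begin{equation}
\label{eq:gauss}
\frac1C\le\frac{(G_\mu*d\psi_\bullet)(t)}{te^{-\eta(t-t_\bullet)^2}}\le C,\qquad
\frac{|(\dot G_\mu*d\psi_\bullet)(t)|}{t^2e^{-\eta(t-t_\bullet)^2}}\le C.
\end{equation}
By Lemma~\ref{lem:persist}, we can take $\eta$ so small that $G_\mu$ grazes on $[0,T_0]$ at some $\mu_1$ near $\mu_0$, with $G_{\mu_1}$ interior to the above neighborhood. From now on $t_4$, $\Psi_\bullet$ and $\lambda_0=-p+i\omega_0$ refer to $G_{\mu_1}$.

\emph{Step 2: a small tail.} Define
\[
h(x):=e^{-px}\big(\kappa\Psi_H(-p)+|\Psi_H(\lambda_0)|\cos\omega_0x\big).
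\]
For $\kappa=0$, the first positive zero $x_0$ of $h$ is simple and $\int_{x_0}^\infty h<0$. Fix $\kappa>0$ so small that both properties still hold. Choose $T_n\to\infty$ such that $e^{i\omega_0T_n}\Psi_H(\lambda_0)$ is real and positive, and set
\[
\Gamma_n:=T_ne^{-\eta(T_n-t_4)^2},\quad \rho_n:=\Gamma_ne^{pT_n},\quad p_n:=p-T_n^{-2}.
\]
Note that $\rho_n\to0$. Fix an integer $K>p$. With a constant $N$ chosen in Step 4, independently of $n$, let
\[
b_n(t):=\kappa e^{-p_nt}+e^{-pt}\cos\omega_0t+(Nt-1-\kappa)e^{-Kt}.
\]

The function $x\mapsto x^{-K}G_\mu(-\log x)$ extends smoothly to $[0,1]$ and vanishes at $1$. Approximate its two coefficients in $\mu$, in $C^3[0,1]$, by polynomials vanishing at $1$. This yields functions $R_{n,\mu}$, affine in $\mu$ and zero at $t=0$, such that $G_\mu+\rho_nR_{n,\mu}$ is a finite combination of the $e^{-jt}$ with integers $j\ge K$, and
\[
|R_{n,\mu}^{(l)}(t)|\le e^{-Kt},\qquad 0\le l\le3,\quad |\mu-\mu_0|\le1.
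\]
We show that, for large $n$, the required family is
\[
a_{n,\mu}:=G_\mu+\rho_n(R_{n,\mu}+b_n).
\]
Its transforms have a common Hurwitz denominator with dominant simple root $-p_n$. By Lemma~\ref{lem:persist}, it grazes on $[0,T_0]$ at some $\mu_n\to\mu_1$. The transforms $\Psi_{\bullet,n}$ of its forces $\psi_{\bullet,n}$ converge locally uniformly to $\Psi_\bullet$. For $t\ge T_0$ its velocities are
\begin{multline}
\label{eq:tail}
v_\bullet=G_{\mu_n}*d\psi_{\bullet,n}+\rho_n\big[\kappa\Psi_{\bullet,n}(-p_n)e^{-p_nt}\\
+\re\big(\Psi_{\bullet,n}(\lambda_0)e^{\lambda_0t}\big)+O(te^{-Kt})\big].
\end{multline}
The bound on the remainder is uniform in $n$ and also holds for its derivative.

\emph{Step 3: item 1).} We have $\Psi_{P,n}(-p_n)\ge1$ and $\Psi_{P,n}(\lambda_0)\to0$. So, for $\bullet=P$ and large $n$, the bracket in \eqref{eq:tail} is positive after a time independent of $n$. The first term is positive by \eqref{eq:gauss}, and it dominates up to that time because $\rho_n\to0$. This proves item 1). It also gives $c=\int_0^\infty v_P>0$, since $d\psi_P$ has total mass one.

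\emph{Step 4: item 2).} For $\omega>0$ write $S[a](\omega):=\int_0^\infty a(t)\sin\omega t\,dt$. The function $S[G_\mu]$ is a positive combination of
\[
\omega e^{-\omega^2/4\eta}\quad\text{and}\quad e^{-(\omega-1)^2/4\eta}-e^{-(\omega+1)^2/4\eta},
\]
so it is positive. Next, $S[te^{-Kt}]=2K\omega/(K^2+\omega^2)^2$. The rest of $R_{n,\mu}+b_n$ vanishes at $0$ and is $O(e^{-pt/2})$ together with three derivatives. Its sine transform is therefore bounded by $C\omega/(1+\omega^4)$, as three integrations by parts show. We fix $N$ so large that $S[R_{n,\mu}+b_n]\ge\omega/(1+\omega^4)$.

The stable function $Y(\lambda):=\lambda F(\lambda)$ then satisfies
\[
\re Y(i\omega)=\omega S[a](\omega)\ge\frac{\rho_n\omega^2}{1+\omega^4}\ge\frac{\rho_n}{C}|Y(i\omega)|^2.
\]
By the minimum principle, $\re Y>0$ for $\re\lambda>0$. Hence the only zero of $Y$ in $\re\lambda\ge0$ is the simple zero at the origin. Removing from $1/Y$ its poles at $0$ and $\infty$ gives \eqref{eq:split}, with $\re Z(i\omega)=\re Y/|Y|^2\ge\rho_n/C$.

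\emph{Step 5: item 3).} For $x\ge T_0-T_n$, split \eqref{eq:tail} as
\[
v_H(T_n+x)/\Gamma_n=\gamma_n(x)+h_n(x),
\]
where $\gamma_n>0$ is the Gaussian part. By the choice of $T_n$, $\rho_n$ and $p_n$, we have $h_n\to h$ in $C^1$ on compact sets, and $|h_n(x)|\le Ce^{-p_nx}$. Let $x_1:=\pi/(4\omega_0)$, so that $h>0$ on $[-x_1,x_1]$. For large $n$, \eqref{eq:gauss} gives
\begin{align*}
\gamma_n(x)&\ge e^{\eta|x|T_n/2}/(CT_n), && x\le-x_1,\\
\gamma_n(x)+|\gamma_n'(x)|&\le C(T_n+x)^2e^{-\eta xT_n/2}, && x\ge x_1.
\end{align*}
Thus $v_H>0$ on $[T_0,T_n+x_1]$. On $[x_1,\infty)$, $\gamma_n+h_n$ converges to $h$ in $L^1$ and locally in $C^1$. The first zero of $v_H$ after $t_4$ is therefore simple and equals $t_5=T_n+x_0+o(1)$. Since $\int_0^\infty v_H=c$,
\[
J-c=-\int_{t_5}^\infty v_H=-\Gamma_n\Big(\int_{x_0}^\infty h+o(1)\Big).
\]
This is positive and tends to zero, while $c\to\int_0^\infty G_{\mu_1}>0$.

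\emph{Step 6: item 4).} On the imaginary axis, $F$ converges uniformly to the transform of $G_{\mu_1}$, which does not vanish there. Uniformly in $n$, we have $F=c+O(\omega)$ near $0$ and $F=-\dot a(0)/\omega^2+O(|\omega|^{-3})$ near $\infty$. Hence $\sup_\omega|Z(i\omega)|\le C$, independently of $n$.

Let $\tilde v$ equal $v_H$ on $[t_5,\infty)$ and zero before. The holding force is $1-\varphi$, where $\varphi$ is the force that would produce the velocity $\tilde v$. By \eqref{eq:split} and the embedding $H^1\subset L^\infty$,
\[
\|\varphi\|_\infty\le C\big(\|\dot{\tilde v}\|_\infty+\|\tilde v\|_{L^1}+\|\tilde v\|_{H^1}\big).
\]
The right side tends to zero, because $|v_H|+|\dot v_H|\le Ce^{-pt/2}$ uniformly in $n$ and $t_5\to\infty$.
\end{pf}

\section{Proof of Theorem~\ref{thm:lin}: global attractivity}
\label{sec:attr}

\subsection{Choice of the controller}

Fix the family of Proposition~\ref{prop:kernel} and multiply $a_\mu$ by $1/(m\dot a_\mu(0))$. This rescales velocities and distances and leaves the forces unchanged. Below, $c$ and $J$ denote the rescaled values at $\mu_*$.

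For $\mu$ near $\mu_*$, put $k_p:=1/F_\mu(0)$ and define $Z$ by \eqref{eq:F}. Write $F_\mu=N_\mu/\Pi$. The polynomial $N_\mu$ has degree $\deg\Pi-2$. It is Hurwitz at $\mu_*$ by \eqref{eq:split}, and hence for nearby $\mu$. Realize $Z$ in companion form with denominator $N_\mu$. Then $A_d$ is Hurwitz, and for $k_i=0$ the linear dynamics of $(s,v,\chi)$ has characteristic polynomial $\Pi$, up to a constant factor.

We absorb $\alpha_v$ into $D_d$ and collect $m,k_p,A_d,B_d,C_d,D_d$ in a vector $\theta(\mu)$, which is continuous in $\mu$. Set
\begin{equation}
\label{eq:zeta}
\zeta:=\frac{J-c}{16},\qquad \sigma_g:=\frac c2+4\zeta<c.
\end{equation}

Let $\Delta=1$, and consider a forward breakaway at $t=0$ with $s(0)=-\sigma$ and $\chi(0)=\chi_0$. The integrator adds the force
\[
rt-k_i\int_0^t(s(\tau)-s(0))\,d\tau,\qquad r:=k_i\sigma.
\]
By the implicit function theorem, the clearance is a smooth function $g(\theta,k_i,r,\chi_0)$ near $(\theta(\mu_*),0,0,0)$. By Definition~\ref{def:graze}(d), for small $\varepsilon>0$ there is $\mu(\varepsilon)$, tending to $\mu_*$, such that
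\[
g\big(\theta(\mu(\varepsilon)),\varepsilon,\varepsilon\sigma_g,0\big)=0.
\]
We prove items 1) and 2) of Theorem~\ref{thm:lin} for every $(\theta,k_i)$ within distance $\varepsilon^2$ of $(\theta(\mu(\varepsilon)),\varepsilon)$, when $\varepsilon$ is small. This also gives the last statement of the theorem.

In this section, constants do not depend on $\varepsilon$, $f_s$, $f_c$, $d$ or the solution. The symbols $O$ and $o$ refer to $\varepsilon\to0$ and are uniform in the same sense. For bounded $\sigma$ and $\chi_0=o(\varepsilon)$, the mean value theorem gives
\begin{equation}
\label{eq:select}
g=\varepsilon\big[(\sigma-\sigma_g)\,\partial_rg+o(1)\big],\qquad \partial_rg>0.
\end{equation}

\subsection{Ultimate bounds}

With $y:=d-k_ie_i-k_ps$, the closed loop reads
\begin{equation}
\label{eq:loop}
\begin{aligned}
\dot s&=v, & m\dot v&=y-f-C_d\chi-D_dv,\\
\dot y&=-k_is-k_pv,\ & \dot\chi&=A_d\chi+B_dv.
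\end{aligned}
\end{equation}
One eigenvalue of its linear part is $\lambda_\varepsilon=-c\varepsilon(1+o(1))$, and the others tend to the roots of $\Pi$. The linear part is thus Hurwitz. Since $f$ is bounded, so is every solution.

\begin{fact}[{\cite{kyp}}]
\label{fact:kyp}
If $A_d$ is Hurwitz and $\inf_\omega\re Z(i\omega)>0$, there are $P=P^T>0$ and $\delta>0$ such that, for all $\chi$ and $v$,
\[
\chi^TP(A_d\chi+B_dv)\le v(C_d\chi+D_dv)-\delta(v^2+|\chi|^2).
\]
\end{fact}

After reducing $\delta$, the same $P$ works for all $\theta$ near $\theta(\mu_*)$.

\begin{lemma}
\label{lem:ult}
For all $\Delta\ge0$, every solution satisfies
\[
\limsup_{t\to\infty}\big(|s|+|v|+|\chi|+|\dz_{f_c}(y)|\big)\le C\Delta.
\]
\end{lemma}
\begin{pf}
As in \cite{bisoffi}, we measure the force through a deadzone. Let $y_c:=\dz_{f_c}(y)$, $y_s:=\dz_{f_s}(y)$ and
\[
U:=\tfrac12\big(mv^2+\chi^TP\chi+y_c^2/k_p\big).
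\]
By \eqref{eq:fric}, $v(y-y_c-f)\le0$ and $y_s(y-f)\ge y_s^2$. Hence, almost everywhere,
\begin{align}
\dot U&\le-\delta(v^2+|\chi|^2)+C\varepsilon|s||y_c|,\label{eq:U}\\
\tfrac d{dt}(mvy_s)&\ge y_s^2-C|y_s|(|v|+|\chi|)-C|v|(|v|+\varepsilon|s|).\nonumber
\end{align}
Recall that $|y_s|\le|y_c|\le|y_s|+\Delta$. For a small fixed $\gamma>0$, the function $\tilde U:=U-\gamma mvy_s$ lies between $U/2$ and $2U$, and
\[
\dot{\tilde U}\le-\tilde U/C+C(\Delta^2+\varepsilon^2s^2).
\]
With $\Sigma:=\limsup|s|<\infty$, it follows that
\begin{equation}
\label{eq:fast}
\varrho_0:=\limsup(|v|+|\chi|+|y_c|)\le C(\Delta+\varepsilon\Sigma).
\end{equation}

Take $\varrho>\varrho_0$ and consider only times after which $|v|+|\chi|+|y_c|\le\varrho$. Since $e_i$ is bounded, $|s|<\varrho$ at arbitrarily late times. Suppose that $s(t_0)=\varrho$ and $s\ge\varrho$ on $[t_0,t]$. Then
\[
y(t)\le f_c+\varrho-k_p(s(t)-\varrho).
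\]
So there is a constant $C_1>1$ such that $m\dot v\le-\varrho$ whenever $s\ge C_1\varrho$ and $v>0$. Thus $s+m\max\{v,0\}^2/(2\varrho)$ does not increase while $s\ge C_1\varrho$, and $s\le(C_1+m/2)\varrho$. Negative $s$ is symmetric, so $\Sigma\le C\varrho_0$. For small $\varepsilon$, this and \eqref{eq:fast} prove the lemma.
\end{pf}

For $\Delta=0$, Lemma~\ref{lem:ult} proves item 1) of Theorem~\ref{thm:lin}. For $\Delta>0$ we divide all states and forces by $\Delta$, so that $\Delta=1$ from now on.

\begin{lemma}
\label{lem:relax}
A solution with infinitely many slip phases has arbitrarily late breakaways at which $\chi=o(1)$.
\end{lemma}
\begin{pf}
At late times $s$, $v$, $\chi$, $y_c$ and $U$ are bounded by $C$. By \eqref{eq:U}, there are arbitrarily late intervals $[t,t+2]$ on which $\int(v^2+|\chi|^2)=O(\varepsilon)$. On such an interval $\chi=o(1)$, because $\dot\chi$ is bounded.

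A slip phase starting from rest has $1\le m|\dot v|\le C$ initially, and $|\ddot v|\le C(1+|\dot v|)$ throughout. It contributes at least $1/C$ to $\int v^2$ within one unit of time. Hence no slip phase starts in $[t,t+1]$.

If the mass is stuck at $t+1$, then $\dot\chi=A_d\chi$ keeps $\chi=o(1)$ until the next breakaway. Otherwise a single slip phase covers $[t,t+1]$. There, $m\dot v+D_dv=y-f-C_d\chi$ is Lipschitz with constant $C$ and tends weakly to zero, so it is $o(1)$. It follows that $(v,\chi,y-f)=o(1)$. Until the slip phase ends, these variables obey Hurwitz linear dynamics with input $k_is=O(\varepsilon)$, so they remain $o(1)$. The phase therefore ends with $|w|=f_c+o(1)<f_s$. The mass sticks, and we conclude as before.
\end{pf}

\subsection{The return map}

At a breakaway, let $\sigma:=-s\sign(w)$. This is the signed distance to the setpoint in the direction of motion.

\begin{lemma}
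\label{lem:episode}
Consider a breakaway with $|\sigma|\le C$ and $\chi=o(1)$. Then one of the following occurs.
\begin{enumerate}
\item[(i)] The solution enters a slip phase that never ends.
\item[(ii)] The mass travels $j+o(1)$, with $j\in\{c,J\}$, and enters a stick phase. If this phase ends, its breakaway has $\sigma>0$ and $\chi=o(\varepsilon)$.
\end{enumerate}
Suppose also that $\chi=o(\varepsilon)$ at the initial breakaway. If $\sigma\ge c+\zeta$, then (i) occurs. In case (ii), $j=J$ if $\sigma\le\sigma_g-\zeta$, and $j=c$ if $\sigma\ge\sigma_g+\zeta$.
\end{lemma}
\begin{pf}
By symmetry, let the breakaway be forward and occur at $t=0$. By Definition~\ref{def:graze}(a) and continuous dependence, the mass sticks at $t_1+o(1)$ and breaks away forward at $t_2+o(1)$. What follows depends on the sign of the clearance.

\emph{Case $g\le0$.} The mass halts at $t_3+o(1)$, in a state within $o(1)$ of the nominal one. The later switchings, at $t_4$ and $t_5$, are transversal. So the mass stops at $t_5+o(1)$, having traveled $J+o(1)$. By item 4) of Proposition~\ref{prop:kernel}, and since $A_d$ is Hurwitz, the ensuing stick phase satisfies
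\begin{equation}
\label{eq:rest}
|w-f_c|\le\tfrac14+o(1)+C\varepsilon\tau,
\end{equation}
where $\tau$ is the time elapsed since the stop.

\emph{Case $g>0$.} The second slip phase lasts beyond $t_4$. Separate the slow mode of its linear dynamics by writing $s=\bar se^{\lambda_\varepsilon t}+s_f(t)$. By continuity of the spectral projections, $\bar s=c-\sigma+o(1)$, the fast part of the state decays exponentially uniformly in $\varepsilon$, and $\dot s_f\to v_P$ on compact intervals. By item 1) of Proposition~\ref{prop:kernel}, the dominant fast eigenvalue stays real and simple, and its coefficient in $\dot s_f$ stays positive and bounded away from zero. Hence $\dot s_f>0$ on all of $[t_4,\infty)$.

If $\bar s\le0$, the velocity never vanishes and (i) occurs. If the phase ends at a time $t^*$, then $\bar s>0$ and $\dot s_f(t^*)=O(\varepsilon)$, so $t^*\to\infty$ as $\varepsilon\to0$. This gives $s(t^*)\le c-\sigma+o(1)$. Since $s$ is nondecreasing, also $s(t^*)\ge-\sigma+\int_0^Tv_P+o(1)$ for each fixed $T$. The distance traveled is therefore $c+o(1)$. At $t^*$ both $\chi$ and $w-f_c=m\dot v$ are $o(1)$, so \eqref{eq:rest} holds again.

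In both cases, \eqref{eq:rest} and $f_s=f_c+1$ give $|w|\le f_s-1/2$ for a time $1/(C\varepsilon)$. After that time $\chi$ is exponentially small in $1/\varepsilon$, while $\dot y=-k_is$ is constant. So $w=y-C_d\chi$ can reach only the bound $-f_s\sign(s)$, and only if $s\neq0$. This proves (ii). The last statements follow from \eqref{eq:select}, since $\sigma\ge c+\zeta$ gives both $g>0$ and $\bar s<0$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:lin}]
Only the case $\Delta=1$ remains. Suppose that a solution has infinitely many slip phases. Lemmas~\ref{lem:ult}--\ref{lem:episode} give an infinite sequence of breakaways with $\chi=o(\varepsilon)$, with distances $\sigma_n\in(0,c+\zeta)$ and jumps $j_n\in\{c,J\}$. For small $\varepsilon$,
\[
\big|\sigma_{n+1}-|j_n-\sigma_n|\big|\le\zeta.
\]
We use \eqref{eq:zeta} to follow this sequence. If $j_n=c$, then $\sigma_n>c/2+3\zeta$, and
\begin{equation}
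\label{eq:short}
\sigma_{n+1}\le c-\sigma_n+3\zeta<c/2,
\end{equation}
so $j_{n+1}=J$. If $j_n=J$, then $\sigma_n<c/2+5\zeta$, and
\[
\sigma_{n+1}\ge J-\sigma_n-\zeta>c/2+10\zeta,
\]
so $j_{n+1}=c$. The jumps therefore alternate. Whenever $j_n=J$, \eqref{eq:short} gives
\[
\sigma_{n+2}\le c-J+\sigma_n+4\zeta=\sigma_n-12\zeta.
\]
This contradicts the positivity of all $\sigma_n$.

Every solution thus has a last phase, of infinite duration. If it is a stick phase, then $s=0$ because $y$ is bounded, so $y$ is constant and $\chi$ decays exponentially. If it is a slip phase, \eqref{eq:loop} is a Hurwitz linear system with constant input $f=\pm f_c$. It converges exponentially to the point of $\A$ with $y=f$.
\end{pf}

\section{Proof of Theorem~\ref{thm:two}}
\label{sec:two}

Consider a forward slip phase. Put $b:=k_p^+$ and $D(v):=k_dv+\vartheta(v)$, and let $\phi:=z+d-f_c$ be the \emph{excess force}. Then
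\begin{equation}
\label{eq:slip}
\dot s=v,\qquad m\dot v=\phi-D(v),\qquad \dot\phi=-k_is-bv.
\end{equation}
For $v\ge0$ we have $d_1v\le D(v)\le d_2v$, where $d_1:=k_d-L$ and $d_2:=k_d+L$. After a change of signs, a backward slip phase has the same form with $b:=k_p^-$. Set $\rho:=d_1/2$ and $\nu:=2k_i/b$. For either value of $b$, Assumption~\ref{ass:two} gives
\begin{equation}
\label{eq:ineq}
\rho^2\ge mb,\quad \nu d_2\le\frac b2,\quad \frac{k_im}\rho\le\frac b8,\quad \nu^2m\le\frac b{16}.
\end{equation}

\begin{lemma}
\label{lem:stop}
Let a slip phase \eqref{eq:slip} start from rest at $s=s_0$ with $\phi=\phi_0\ge0$, and end at $s=s_1$ with $\phi=-\beta$. Then $s_1>0$, $0\le\beta\le bs_1/8$, and
\begin{equation}
\label{eq:bounds}
\frac25\Big(\frac{\phi_0}b+2s_0\Big)\le s_1\le\frac83\Big(\frac{\phi_0}b+\frac{s_0}2\Big).
\end{equation}
In particular, the phase cannot end if $\phi_0\le-bs_0/2$.
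\end{lemma}
\begin{pf}
During the phase $s<s_1$. At its end $\dot v\le0$, so $\beta\ge0$. Define
\begin{gather*}
\Lambda_1:=\phi-\rho v,\qquad \Lambda_2:=\phi+\tfrac b2s-\nu mv,\\
\Lambda_3:=\phi+2bs+\nu mv.
\end{gather*}
From \eqref{eq:slip} and \eqref{eq:ineq},
\begin{align*}
\dot\Lambda_1+\tfrac\rho m\Lambda_1&\ge-k_is+(\tfrac{\rho^2}m-b)v>-k_is_1,\\
\dot\Lambda_2+\nu\Lambda_2&=\nu D(v)-(\tfrac b2+\nu^2m)v\le0,\\
\dot\Lambda_3-\nu(\Lambda_3-\tfrac52bs)&=(b-\nu^2m)v-\nu D(v)\ge0.
\end{align*}
Let $T$ be the duration of the phase. The first inequality gives $\beta<(k_im/\rho)(1-e^{-\rho T/m})s_1$. Hence $s_1>0$ and $\beta\le bs_1/8$. The second gives
\[
0<\tfrac38bs_1\le\Lambda_2(T)\le e^{-\nu T}\Lambda_2(0),
\]
which implies the upper bound in \eqref{eq:bounds}. By the third, $\Lambda_3(0)>\frac52bs_1$ would imply $\Lambda_3(T)>\frac52bs_1$. This is impossible because $\Lambda_3(T)=2bs_1-\beta$, and the lower bound follows.
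\end{pf}

\begin{lemma}
\label{lem:final}
If a slip phase \eqref{eq:slip} never ends, then $(s,v,\phi)\to0$ exponentially.
\end{lemma}
\begin{pf}
We have $s\le0$ throughout, since otherwise $\phi\to-\infty$ and $v$ would vanish. Hence $\xi:=-bs-\phi$ satisfies $\dot\xi=k_is\le0$. If $\xi$ were ever negative, then $\phi\ge-\xi$ would stay above a positive constant. This would give $\liminf v>0$, contradicting $s\le0$. So $\xi\ge0$.

The function $V:=(b/k_i)\xi+mv$ satisfies
\[
\dot V=-\xi-D(v)\le-(k_i/b)V,
\]
because $d_1/m\ge k_i/b$. Thus $\xi$ and $v$ decay exponentially, and $s$ converges exponentially. Its limit is zero because $\dot\xi=k_is$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:two}]
Every slip phase after the first starts from rest with $\phi_0\ge0$. By Lemma~\ref{lem:stop}, if it ends, it does so beyond the setpoint. The next slip phase therefore runs in the opposite direction, toward the setpoint. It starts either after a stick phase, with excess $\Delta$, or immediately, with excess $\beta-2f_c$. The latter happens only if $\beta-2f_c>\Delta$. For $\Delta=0$ this concatenation solves the differential inclusion, so it is the solution by Lemma~\ref{lem:exist}.

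For $n\ge3$, let $\sigma_n>0$ and $\phi_n$ be the distance to the setpoint and the excess at the start of slip phase $n$. If this phase is backward and starts immediately, then
\[
\phi_n\le k_p^+\sigma_n/8\le k_p^-\sigma_n/2,
\]
and it never ends. So a backward phase $n\ge3$ can end only if
\begin{equation}
\label{eq:need}
\phi_n=\Delta\quad\text{and}\quad \sigma_n<2\Delta/k_p^-.
\end{equation}

Suppose that six slip phases end. One of the phases $n\in\{3,4\}$ is backward. By \eqref{eq:need} and Lemma~\ref{lem:stop}, it ends with $\sigma_{n+1}\le8\Delta/(3k_p^-)$ and $\beta\le\Delta/3$. The mass sticks, so $\phi_{n+1}=\Delta$. The lower bound in \eqref{eq:bounds} now gives
\[
\sigma_{n+2}\ge\frac25\Big(\frac\Delta{k_p^+}-\frac{16\Delta}{3k_p^-}\Big)\ge\frac{34}{15}\,\frac\Delta{k_p^-}.
\]
This contradicts \eqref{eq:need} for the backward phase $n+2\le6$.

There are therefore at most six slip phases. If the last phase of the solution is a slip phase, Lemma~\ref{lem:final} applies. If it is a stick phase, then $s=0$ because $\dot z=-k_is$, and the solution is at an equilibrium.
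\end{pf}

\section{Conclusions and future work}

For a point mass with Coulomb plus static friction, hunting is not an inherent limitation of linear control. When the mass and the viscous coefficient are known accurately enough, a PID controller with a stable derivative filter makes the equilibrium set globally attractive for all friction levels. A direction-dependent proportional gain achieves the same with explicit gains and only bounds on the plant. It remains open how low the order of the linear controller can be, and whether one linear controller can cover a wide range of masses. The behavior of both designs under presliding and dwell-time dependent friction is also open.

\appendices
\section{Proof of Claim~\ref{cl:base}}

Join two masses $m_1:=1/(1+\mu)$ and $m_2:=\mu/(1+\mu)$ by a spring of stiffness $m_1m_2$, and apply the force $\psi$ to the first. Let $v$ be the velocity of the first mass, $\ell$ the momentum of the second, and $q$ the spring force. Then
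\[
m_1\dot v=\psi-q,\qquad \dot\ell=q,\qquad \dot q=m_1(m_2v-\ell).
\]
Start from $(v,\ell,q)=(0,W,0)$ with $\psi=1$. After a time $x$, the velocity is
\begin{equation}
\label{eq:VW}
V_W(x)=x+\mu\sin x+W(1-\cos x).
\end{equation}
Taking $W=0$ shows that this system has kernel $a(t)=t+\mu\sin t$. In a stick phase $\psi=q$, $\dot\ell=q$ and $\dot q=-\Omega^2\ell$, where $\Omega:=\sqrt{m_1}$.

\emph{Property (a).} Parametrize $\mu=-t_1/\sin t_1$ by $t_1\in[10\pi/9,7\pi/6]$, so that $7.33<\mu<10.21$. Since $a>0$ on $(0,\pi]$ and $\dot a<0$ on $[\pi,7\pi/6]$, $t_1$ is the first positive zero of $a$ and is simple. At $t_1$ we have $\ell=t_1$ and $q=q_1:=m_2(1-\cos t_1)$, with
\[
1.64<q_1<1.77,\qquad \Omega t_1>1.04.
\]
After a further time $x$, the holding force is $q_1\cos\Omega x-\Omega t_1\sin\Omega x$. Its derivative is negative up to its first zero $x=\alpha/\Omega$, where $\tan\alpha=q_1/(\Omega t_1)<\sqrt3$. As $\alpha<\pi/3$, we have $\alpha/\tan(\alpha/2)>\pi/\sqrt3>1.81>q_1$. Therefore
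\[
\int_{t_1}^{t_2}(1-\psi)=\frac{\alpha-q_1\tan(\alpha/2)}\Omega>0.
\]
At $t_2$ the momentum is $W=(t_1^2+q_1^2/\Omega^2)^{1/2}$.

\emph{Property (b) and the sign change in (d).} We have $v_P(t_2+x)=V_W(x)$. Put $R:=(\mu^2+W^2)^{1/2}$. The first positive local minimizer of $V_W$ and the corresponding value are
\begin{align*}
x_3&=\arctan\frac W\mu+\frac{3\pi}2-\arcsin\frac1R,\\
g&=x_3+W-\sqrt{R^2-1}.
\end{align*}
This minimum is nondegenerate, and the later minima have values $g+2\pi n$, $n\ge1$. At the two ends of the parameter interval, rounded values are as follows.
\[
\begin{array}{lrrrr}
\toprule
t_1&\mu&W&x_3&g\\
\midrule
10\pi/9&10.206&6.867&5.223&-0.17\\
7\pi/6&7.330&5.991&5.292&1.87\\
\bottomrule
\end{array}
\]
The clearance is analytic in $\mu$, so it has an isolated sign-changing zero $\mu_0$ between these two values. At $\mu_0$, property (b) holds for every $T>t_3:=t_2+x_3$.

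\emph{Property (c).} At $t_3$ we have $v=\dot v=0$, so $q=1$ and $\ell=W+x_3$. The holding force decreases to zero with derivative $-\Omega^2\ell<0$, while $\ell$ increases to some $W'>W$. Then $v_H(t_4+x)=V_{W'}(x)\ge V_W(x)$. The inequality is strict at $x_3$, which is the only positive zero of $V_W$. Hence $v_H>0$ on $(t_4,\infty)$.

\emph{The derivative in (d).} The energy
\[
E:=\frac{m_1v^2}2+\frac{\ell^2}{2m_2}+\frac{q^2}{2m_1m_2}
\]
satisfies $\dot E=\psi v$. With a ramp, the first slip phase has $v=a+r\int_0^ta$, and the breakaway at $t_2$ has $q=rt_2$. Thus
\[
\frac{W^2}{2m_2}+O(r^2)=\int_0^{t_1(r)}(1+rt)\Big(a(t)+r\int_0^ta\Big)dt.
\]
Since $a>0$ on $(0,t_1)$ and $a(t_1)=0$, this gives $\partial_rW>0$ at $r=0$. By linearity, the velocity in the second slip phase is
\[
V_W(x)+rt_2(x-\sin x)+r\big(x^2/2+\mu(1-\cos x)\big).
\]
At $r=0$ and $x=x_3$, each of the three terms has a positive derivative with respect to $r$. Hence $\partial_rg>0$. \hfill$\square$

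\end{document}
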